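# Short Proofs of the Proximity Theorems for Continuous Relaxation of L-/M-Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a closed proper L$^\natural$- or M$^\natural$-convex function of $n$ real variables that attains its minimum and is finite at some integer point. The proximity theorems of Moriguchi and Tsuchimura place a minimizer over the integer points at $\ell_\infty$-distance less than $n$ from any given real minimizer. We give short proofs of these theorems directly from the defining inequalities. The L$^\natural$-convex case is a sum of two submodular inequalities, and the M$^\natural$-convex case is one elementary lemma applied twice. No scaling, sequence of approximations or perturbation is used. The proofs need neither a bounded effective domain nor discrete convexity of the restriction to the integer points, and the same lemmas give the proximity theorems in the opposite direction.

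## 1 Introduction

L$^\natural$-convex and M$^\natural$-convex functions are the two basic classes of discrete convex analysis [9]. The first is governed by submodularity and the second by a matroid-like exchange axiom, and each has a counterpart in real variables [9, 10]. When an integer problem comes with such a counterpart, one can solve the real problem first and start a discrete descent from its solution. The efficiency of this method depends on a proximity theorem, which bounds the distance between the two optima.

For linear and separable convex objectives, bounds of this kind were given in [1, 2]. Moriguchi and Tsuchimura [7] stated the bound $n$ for L$^\natural$- and M$^\natural$-convex functions, which need not be separable. Their argument applies the scaling proximity theorems of [9] on finer and finer grids, passes to a limit, and then perturbs the function. The L$^\natural$-convex part appeared in [8]. The M-convex case was treated afresh by Moriguchi, Shioura and Tsuchimura [6], whose relaxation approach has recently been extended to linearly coupled problems [4].

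Our aim is to derive both main theorems of [7], with the same strict bound, from the definitions alone. We show that an integer point at distance at least $n$ from a real minimizer can take an integer step toward it without increasing the function. This plan is classical [1, 2], and the work lies in finding the step. For L$^\natural$-convex functions it comes from a gap among the coordinates. For M$^\natural$-convex functions we use a lemma that leaves only one coordinate of a given sign. Applying the lemma once for each sign leaves two coordinates, and these form the step. Section 4 compares the proofs with earlier ones and credits the ideas taken from them.

## 2 Preliminaries

Let $n\ge 1$. For a function $h$ with values in $\mathbf R\cup\{+\infty\}$, let $\operatorname{dom}h$ be the set where $h$ is finite. We call $h$ *proper* if this set is nonempty, and *closed* if $h$ is lower semicontinuous. A closed function attains its minimum on any nonempty compact set, and its minimizers there form a compact set.

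We write $\vee$ and $\wedge$ for the componentwise maximum and minimum, and $\mathbf 1$ for the all-one vector. The characteristic vector of a set $X$ is $\chi_X$, and $\chi_i=\chi_{\{i\}}$. The *box* spanned by $x$ and $y$ is

$$[x,y]=\{z\mid x\wedge y\le z\le x\vee y\}.$$

"Near" refers to Euclidean distance. Every point of $[x,y]$ other than $x$ is strictly nearer to $y$ than $x$ is.

### 2.1 L-Convex Functions

An L$^\natural$-convex function $\bar g:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is a convex function with translation submodularity [7, Sec. 2.1]:

$$\bar g(p)+\bar g(q)\ \ge\ \bar g((p-\alpha\mathbf 1)\vee q)+\bar g(p\wedge(q+\alpha\mathbf 1))\qquad(p,q\in\mathbf R^n,\ \alpha\ge0).\tag{1}$$

We use (1) only for integer $\alpha$.

### 2.2 M-Convex Functions

Let $N=\{0,1,\dots,n\}$. A convex function $F:\mathbf R^N\to\mathbf R\cup\{+\infty\}$ is M-convex if it satisfies the following axiom.

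**(M-EXC)** If $y,z\in\operatorname{dom}F$ and $y(i)>z(i)$, then there is $j$ with $y(j)<z(j)$ such that, for all sufficiently small $\alpha>0$,

$$F(y)+F(z)\ \ge\ F(y-\alpha(\chi_i-\chi_j))+F(z+\alpha(\chi_i-\chi_j)).\tag{2}$$

The axiom is preserved by translation of the variable. It is also preserved by the reflection $z\mapsto -z$, as one sees by interchanging the two points.

Let $H=\{x\in\mathbf R^N\mid\sum_{k\in N}x(k)=0\}$. The *lift* of $x\in\mathbf R^n$ is the point $\tilde x=(-\sum_{k=1}^n x(k),\,x)$ of $H$. Lifting maps $\mathbf R^n$ onto $H$ and $\mathbf Z^n$ onto $H\cap\mathbf Z^N$. A function $\bar f$ on $\mathbf R^n$ is M$^\natural$-convex if the function $F$ given by

$$F(\tilde x)=\bar f(x)\quad(x\in\mathbf R^n),\qquad F=+\infty\ \text{ outside }H,\tag{3}$$

is M-convex. The definition in [7] allows any constant coordinate sum, which amounts to translating coordinate $0$. If $\bar f$ is closed, so is $F$.

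## 3 Proximity Theorems

The four theorems are numbered as in [7], whose main theorems are Theorems 3.2 and 3.4. In [7] the restriction to $\mathbf Z^n$ is assumed to be discrete L$^\natural$- or M$^\natural$-convex, and the main theorems also assume a bounded effective domain. Of these assumptions we keep only that the restriction has a nonempty effective domain, which is part of the usual definition of a discrete convex function [9].

### 3.1 Theorems for L-Convex Functions

Let $\bar g:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be a closed proper L$^\natural$-convex function with $\arg\min\bar g\ne\emptyset$. Let $g$ be its restriction to $\mathbf Z^n$, and assume $\operatorname{dom}g\neq\emptyset$.

**Theorem 3.1.** *Under these assumptions, for every $p^*\in\arg\min g$ there is $\bar p\in\arg\min\bar g$ with $\|p^*-\bar p\|_\infty<n$.*

The first main theorem starts from the real minimizer instead.

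**Theorem 3.2.** *Under the same assumptions, for every $\bar p\in\arg\min\bar g$ there is $p^*\in\arg\min g$ with*

$$\bar p-n\mathbf 1<p^*<\bar p+n\mathbf 1.$$

### 3.2 Theorems for M-Convex Functions

Let $\bar f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be a closed proper M$^\natural$-convex function with $\arg\min\bar f\ne\emptyset$. Let $f$ be its restriction to $\mathbf Z^n$, and assume $\operatorname{dom}f\neq\emptyset$.

**Theorem 3.3.** *Under these assumptions, for every $x^*\in\arg\min f$ there is $\bar x\in\arg\min\bar f$ with $\|x^*-\bar x\|_\infty<n$.*

The second main theorem is its counterpart.

**Theorem 3.4.** *Under the same assumptions, for every $\bar x\in\arg\min\bar f$ there is $x^*\in\arg\min f$ with*

$$\bar x-n\mathbf 1<x^*<\bar x+n\mathbf 1.$$

### 3.3 Proofs

In each pair we prove the main theorem first, since it does not depend on its companion. We begin with L$^\natural$-convex functions.

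**Lemma 3.5.** *Let $\bar g$ satisfy (1), and let $p,q\in\operatorname{dom}\bar g$ with $\|p-q\|_\infty\ge n$. Then there is a nonzero integer vector $d$ such that $p+d$ and $q-d$ lie in $[p,q]$ and*

$$\bar g(p)+\bar g(q)\ge\bar g(p+d)+\bar g(q-d).$$

*Proof.* The statement is symmetric in $p$ and $q$, so assume that some coordinate of $p-q$ is at least $n$. The other $n-1$ coordinates cannot meet all of the $n$ open intervals $(0,1),\dots,(n-1,n)$. Hence, for some $\alpha\in\{0,\dots,n-1\}$, no coordinate of $p-q$ lies in $(\alpha,\alpha+1)$. Put

$$X=\{i\mid p(i)-q(i)\ge\alpha+1\}\neq\emptyset,\qquad u=p\wedge(q+\alpha\mathbf 1).$$

By (1), $\bar g(u)$ is finite. On $X$ we have $u(i)=q(i)+\alpha\le p(i)-1$, and outside $X$ we have $u(i)=p(i)\le q(i)+\alpha$. Therefore (1), applied to the triples $(p,u,1)$ and $(u+\chi_X,q,\alpha)$, reads

$$\begin{aligned}
\bar g(p)+\bar g(u)&\ge\bar g(p-\chi_X)+\bar g(u+\chi_X),\\
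\bar g(u+\chi_X)+\bar g(q)&\ge\bar g(q+\chi_X)+\bar g(u).
\end{aligned}$$

The first line shows that $\bar g(u+\chi_X)$ is finite. Adding the two lines and cancelling gives the inequality with $d=-\chi_X$. Both new points lie in $[p,q]$ because $p(i)-q(i)\ge1$ on $X$. $\square$

*Proof for Theorem 3.2.* Fix $p_0\in\operatorname{dom}g$. Among the integer points $p$ with $g(p)\le g(p_0)$, take one nearest to $\bar p$. Suppose that $\|p-\bar p\|_\infty\ge n$, and apply Lemma 3.5 with $q=\bar p$. Since $\bar g(\bar p-d)\ge\bar g(\bar p)$, we get $g(p+d)\le g(p)$. But $p+d$ is nearer to $\bar p$, a contradiction.

Thus the finite set $\{p\in\mathbf Z^n\mid\|p-\bar p\|_\infty<n\}$ contains a point at least as good as any given $p_0$. A minimizer of $g$ on this set is therefore a global minimizer of $g$. $\square$

*Proof for Theorem 3.1.* Take a point $\bar p$ of the closed set $\arg\min\bar g$ nearest to $p^*$. If $\|p^*-\bar p\|_\infty\ge n$, apply Lemma 3.5 to $p^*$ and $\bar p$. Since $g(p^*+d)\ge g(p^*)$, the point $\bar p-d$ also minimizes $\bar g$. It is nearer to $p^*$, a contradiction. $\square$

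We turn to M-convex functions. In the next two lemmas, $F$ is a closed M-convex function on $\mathbf R^N$ with $\operatorname{dom}F\subseteq H$. When $\mathbf 0\in\operatorname{dom}F$, call a point $y$ *box-minimal* if it minimizes $F$ on $[\mathbf 0,y]$. Such a point satisfies $F(y)\le F(\mathbf 0)<+\infty$, so its coordinates sum to zero.

**Lemma 3.6.** *Let $\mathbf 0\in\operatorname{dom}F$, let $y$ be box-minimal, and let $y(i)\neq0$. Then there is a box-minimal $z\in[\mathbf 0,y]$ such that $z(i)=y(i)$ and no other coordinate of $z$ has the sign of $y(i)$.*

*Proof.* By reflection, assume $y(i)>0$. The set

$$K=\{z\in[\mathbf 0,y]\mid z(k)\le0\ \text{ for all }k\ne i\}$$

is compact and contains $\mathbf 0$. Among the minimizers of $F$ on $K$, choose $z$ with $z(i)$ largest. Since $[\mathbf 0,z]\subseteq K$, the point $z$ is box-minimal.

Suppose that $z(i)<y(i)$. Take $j$ from (M-EXC), and put

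$$y'=y-\alpha(\chi_i-\chi_j),\qquad z'=z+\alpha(\chi_i-\chi_j).$$

For small $\alpha>0$, both points lie in $[z,y]\subseteq[\mathbf 0,y]$. Hence $F(y')\ge F(y)$, and (2) gives $F(z')\le F(z)$. Also $z'\in K$, because only coordinate $i$ has increased. As $z'(i)>z(i)$, this contradicts the choice of $z$. $\square$

**Lemma 3.7.** *Let $x\in\operatorname{dom}F$ and $y\in\arg\min F$ with $\|x-y\|_\infty\ge n$. Then there are $i\neq j$ such that $x'=x+\chi_i-\chi_j$ lies in $[x,y]$ and $F(x')\le F(x)$.*

*Proof.* By translation and reflection, assume $x=\mathbf 0$ and $y(i)\ge n$. Apply Lemma 3.6 to $y$ and $i$. The resulting point $z$ has $z(i)\ge n$, and its other $n$ coordinates are nonpositive with sum $-z(i)$. Hence $z(j)\le-1$ for some $j$.

Now apply Lemma 3.6 to $z$ and $j$, obtaining $w\in[\mathbf 0,z]$ with $w(j)=z(j)$. Only coordinate $j$ of $w$ is negative, and only coordinate $i$ can be positive. Thus

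$$w=\lambda(\chi_i-\chi_j),\qquad\lambda=-z(j)\ge1.$$

Since $F(w)\le F(\mathbf 0)$, convexity gives $F(\chi_i-\chi_j)\le F(\mathbf 0)$. Finally, $\chi_i-\chi_j\in[\mathbf 0,w]\subseteq[\mathbf 0,y]$. $\square$

*Proof for Theorem 3.4.* Define $F$ by (3), and let $y$ be the lift of $\bar x$. Fix an integer point $x_0\in\operatorname{dom}F$. Among the integer points $x$ with $F(x)\le F(x_0)$, take one nearest to $y$. Then $\|x-y\|_\infty<n$, since otherwise Lemma 3.7 gives a nearer one.

Only finitely many integer points satisfy this bound, so a best one among them minimizes $F$ on $\mathbf Z^N$. Deleting its coordinate $0$ gives $x^*$. $\square$

This completes the proofs of the two main theorems. The remaining companion needs Lemma 3.7 with a strict inequality.

*Proof for Theorem 3.3.* We first show that in Lemma 3.6, if $y$ is the only minimizer of $F$ on $[\mathbf 0,y]$, then $z$ is the only minimizer on $[\mathbf 0,z]$. Assume $y(i)>0$ as before, and let $v\in[\mathbf 0,z]$ be a minimizer on that box. Then $v$ also minimizes $F$ on $K$. If $v(i)<y(i)$, the same exchange with $v$ in place of $z$ gives $F(y')>F(y)$, and hence a point $v'\in K$ with $F(v')<F(v)$. This is impossible, so $v(i)=y(i)=z(i)$. Since $v(k)\ge z(k)$ for $k\ne i$ and both points lie in $H$, we get $v=z$.

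Now define $F$ by (3). Let $x$ be the lift of $x^*$, and let $y$ be a point of the closed set $\arg\min F$ nearest to $x$. Then $y$ is the only minimizer of $F$ on $[x,y]$.

Suppose that $\|x-y\|_\infty\ge n$, and follow the proof of Lemma 3.7. By the first paragraph, uniqueness passes from $y$ to $z$ and from $z$ to $w$, so $F(w)<F(\mathbf 0)$ in the notation of that proof. Convexity now gives $F(x')<F(x)$ for the integer point $x'$, contradicting the optimality of $x^*$. Hence $\|x-y\|_\infty<n$, and deleting coordinate $0$ of $y$ gives $\bar x$. $\square$

## 4 Comparison with Earlier Proofs

The proofs in [7] rest on the scaling proximity theorems [9, Theorems 6.37 and 7.18]. They also require discrete convexity on each fine grid, a convergent sequence of grid minimizers, and a perturbation that makes the real minimizer unique. In the M$^\natural$-convex case the grid step is delicate: the mesh is chosen to fit the step length in (M-EXC), while that length depends on the grid points. None of these ingredients occurs in Section 3.

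The closest earlier work for M-convex functions is [6]. It proves the bound $m-1$ in $m$ variables, which is the bound obtained above for the $m=n+1$ lifted coordinates. That proof already works in real variables. It starts from an integer minimizer and reaches the direction of Theorem 3.4 by a further perturbation argument. Here Theorem 3.4 is proved directly, using only (M-EXC), compactness, and convexity on one segment.

Several ideas come from earlier work:

- Moving two solutions toward each other by a sign-compatible integer vector is the method of [1, 2].
- The use of level sets of $p-q$ in Lemma 3.5 follows the proof of the scaling proximity theorem for L-convex functions [3], [9, Theorem 7.18].
- Distributing the excess of one coordinate over the others, and selecting a large share by counting, is the idea behind the M-convex proximity theorems [5, 6].
- Extremal choices on compact sets are a standard way to use (M-EXC) in real variables; see [10].

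The simplification in the M-convex case is the form of Lemma 3.6. After the counting step, one still has to carry an inequality back to the starting point, which in [5, 6] takes a separate exchange argument. Because the conclusion of Lemma 3.6 reproduces its hypothesis, a second application of the same lemma does this.

The accounts of the proofs in [3, 5, 6, 9, 10] are from recollection rather than a line-by-line comparison. No result of these works is used in Section 3.

## References

[1] W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," Math. Program., **34**, pp. 251–264, 1986.

[2] D.S. Hochbaum and J.G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," J. ACM, **37**, pp. 843–862, 1990.

[3] S. Iwata and M. Shigeno, "Conjugate scaling algorithm for Fenchel-type duality in discrete convex optimization," SIAM J. Optim., **13**, pp. 204–211, 2002.

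[4] A. Maggiar and O. Candogan, "Distributed optimization of M-convex functions subject to linear constraints via continuous relaxation and Shapley–Folkman decomposition," arXiv:2611.27732, 2026.

[5] S. Moriguchi, K. Murota, and A. Shioura, "Scaling algorithms for M-convex function minimization," IEICE Trans. Fundamentals, **E85-A**, pp. 922–929, 2002.

[6] S. Moriguchi, A. Shioura, and N. Tsuchimura, "M-convex function minimization by continuous relaxation approach: Proximity theorem and algorithm," SIAM J. Optim., **21**, pp. 633–668, 2011. Preliminary version: METR 2008–38, University of Tokyo.

[7] S. Moriguchi and N. Tsuchimura, "Discrete L-/M-convex function minimization based on continuous relaxation," METR 2007–59, University of Tokyo, 2007.

[8] S. Moriguchi and N. Tsuchimura, "Discrete L-convex function minimization based on continuous relaxation," Pacific J. Optim., **5**, pp. 227–236, 2009.

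[9] K. Murota, Discrete Convex Analysis, SIAM, Philadelphia, 2003.

[10] K. Murota and A. Shioura, "Conjugacy relationship between M-convex and L-convex functions in continuous variables," Math. Program., **101**, pp. 415–433, 2004.
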